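# On Pattern Learning and Universal Energy Dynamics in Recurrent Excitatory Networks

Claude

*Autonomous unpublished manuscript*

Completely recurrent networks of excitatory threshold-linear cells obeying Grossberg's gated learning law are considered. In bounded solutions the relative potentials are known to approach the input pattern. We show that the total potential, by contrast, can follow essentially any finite-dimensional dynamics. Let a $C^1$ map of a cube into its interior be given, and let the network learn sufficiently fast and have sufficiently many long and varied time lags. Then some constant subthreshold input creates a local attractor whose return map is, apart from contracting coordinates, arbitrarily $C^1$-close to the given map. The cells are identical except for their lags. Stable periodic orbits, hyperbolic strange attractors and, under time-locked feedback, all finite automata thus occur without inhibition, while plasticity continues and the pattern is perfectly remembered. If synaptic decay is ungated, or if the lags vanish, every attractor of the completely recurrent network contains an equilibrium.

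**KEY WORDS:** learning; excitatory networks; gated synaptic decay; time lags; return maps; strange attractors; monotone systems; energy–entropy dependence.

## 1. INTRODUCTION

Grossberg$^{(1)}$ proved that any finite number of cells can learn a spatial pattern by sampling one another without lasting bias. His theorem fixes the limits of the *relative* potentials and synaptic strengths. It leaves open the behavior of the *total* potential, which measures the energy that the network passes on. His paper raises two questions which depend on this quantity. How is the energy determined by the input pattern? And how can a collection of sampling cells perform in a way that responds to feedback, rather than by rote?

We study both questions in his excitatory completely recurrent network

$$\dot x_i(t)=-\alpha x_i(t)+\beta\sum_{j=1}^n[x_j(t-\tau_j)-\Gamma]^+z_{ji}(t)+I_i, \tag{1}$$

where $[y]^+=\max(y,0)$. Here $x_i$ is the potential of cell $i$, $I_i$ is its input, $\Gamma$ is the firing threshold, $\tau_j$ is the lag of the signals sent by cell $j$, and $z_{ji}$ is the strength of the synapse from $j$ to $i$. All variables are nonnegative. Reference 1 offers two learning laws, its Eqs. (54) and (51). They are the *gated* law

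$$\dot z_{ji}(t)=\{-uz_{ji}(t)+vx_i(t)\}[x_j(t-\tau_j)-\Gamma]^+ \tag{2}$$

and the *passive* law

$$\dot z_{ji}(t)=-uz_{ji}(t)+v[x_j(t-\tau_j)-\Gamma]^+x_i(t). \tag{3}$$

The pattern learning theorem holds for both.

One would expect such a network, under constant input, either to settle or to run away. It has no inhibition, no saturation and no normalization. With Eq. (3) it is a monotone system, so each of its attractors contains an equilibrium.$^{(2,3)}$ Smale's construction$^{(4)}$ can place arbitrary dynamics in a monotone system, but only on unstable sets. Equation (2) looks no more promising. It moves $z_{ji}$ toward an increasing function of $x_i$, and the linearization at any equilibrium off the thresholds has only positive couplings.

We prove that the network (1)–(2) can nevertheless stably imitate any $C^1$ map of a cube into its interior, provided $u$ is large and the lags are sufficiently varied. The anatomy need not be designed, and the lags may be drawn at random. The constant input pattern serves as the program. The network learns this pattern, as Grossberg's theorem requires, while its total potential executes the map.

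The mechanism is as follows. A signal which arrives while the postsynaptic potential is low weakens its synapse, so that a later signal delivers less. Raising one pulse can therefore lower another. This negative influence exists only during an oscillation, and the oscillation which we use is unstable without it. The two must be constructed together.

Earlier realization theorems for neural networks$^{(5,6)}$ choose fixed weights of both signs. Rhythms and chaos without inhibition have been found in models containing a separate variable that opposes activity, such as depression or refractoriness.$^{(7,8)}$ Recent theories of ongoing Hebbian plasticity$^{(9,10)}$ treat random signed networks, and the learned cycles of Ref. 10 persist after plasticity is switched off. We know of no earlier proof that Eqs. (1)–(2) can sustain even one stable oscillation under constant input.

Three ideas in the proof are borrowed. The first is to let successive instants of one delayed variable play the role of many cells,$^{(11,12)}$ which was done there with externally modulated inputs or gains. The second is to select events by coincidences of delayed signals.$^{(13)}$ The third is to use a flat part of the feedback to obtain a finite-dimensional return map.$^{(14)}$

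## 2. MAIN THEOREM

The phase space consists of the recent histories of the potentials and the current synaptic strengths. Synapses leaving a cell which never fires are constant and affect nothing, so they are omitted. An *attractor* is a nonempty compact invariant set which uniformly attracts a neighborhood of itself. We use maximum norms throughout and write $\theta_i=I_i/\sum_kI_k$.

### 2.1. Theorem 1

*Let $\alpha,\beta,\Gamma,v$ be any positive constants, and let $\tau_1,\tau_2,\dots$ be any sequence of lags which is dense in some half-line. Let $F$ be a $C^1$ map of $Q=[0,1]^d$ into its interior, and let $\epsilon>0$. For all sufficiently large $u$, and then all sufficiently large $n$, there exist constant inputs $0<I_i<\alpha\Gamma$, a finite-dimensional box $Q'$, and a $C^1$ map $P$ of $Q\times Q'$ into its interior, with the following properties.*

1. *$P$ is within $\epsilon$ of the map $(\xi,\eta)\mapsto(F(\xi),0)$ in the $C^1$ norm.*
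2. *Equations (1)–(2) have an attractor $\mathcal A$ containing no equilibrium. Its solutions, up to translation of time, correspond one-to-one to the two-sided orbits $(\xi_k,\eta_k)$ of $P$, up to translation of $k$.*
3. *On $\mathcal A$ the total potential $\sum_ix_i$ is a sequence of bursts of pulses. After a fixed affine change of scale, the heights of the first $d$ pulses in burst $2k$ are within $\epsilon$ of $\xi_k$.*
4. *On $\mathcal A$ the pattern is perfectly learned: $x_i/\sum_kx_k=z_{ji}/\sum_kz_{jk}=\theta_i$ for every cell $j$ that fires.*
5. *There is a continuous intensity $C(t)\ge1$, equal to $1$ for large $t$, such that the solution with zero initial data and inputs $C(t)I_i$ approaches $\mathcal A$.*

Independent exponentially distributed lags satisfy the hypothesis with probability one. The theorem is qualitative. The inputs are finely tuned, the variations of pulse height are small, and $\mathcal A$ coexists with the silent state.

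To separate pattern from energy, measure time in units of $1/\alpha$ and put

$$\gamma_i=\frac{\alpha\Gamma}{I_i},\qquad x_i=\frac{\Gamma}{\gamma_i}x^i,\qquad z_{ji}=\frac{v\Gamma}{u\gamma_i}z^i_j,\qquad b_j=\frac{\beta v\Gamma}{\alpha u\gamma_j},\qquad r_j=\frac{u\Gamma}{\alpha\gamma_j}.$$

Choosing the inputs amounts to choosing the thresholds $\gamma_j>1$. Equations (1)–(2) become

$$\dot x^i=1-x^i+\sum_jb_js_jz^i_j,\qquad \dot z^i_j=r_js_j(x^i-z^i_j),\qquad s_j=[x^j(t-\tau_j)-\gamma_j]^+. \tag{4}$$

Solutions which do not depend on $i$ have property 4, and they obey the *reduced system*

$$\dot x=1-x+\sum_jb_js_jz_j,\qquad \dot z_j=r_js_j(x-z_j),\qquad s_j=[x(t-\tau_j)-\gamma_j]^+. \tag{5}$$

Their total potential is a constant multiple of $x$. The next proposition allows us to work with Eq. (5). Its first part is a uniform version of Grossberg's ratio argument.

### 2.2. Proposition 1

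*Let $J$ be the set of cells that fire.*

(a) *Suppose that a solution of Eq. (4) satisfies, on some time interval and for all $j\in J$, the bounds $K_1^{-1}\le x^1,z_j^1\le K_1$ and $s_j\le K_1$, and that $\int s_j\,dt\ge K_1^{-1}$ over each subinterval of length $K_1$. Then*
$$D=\max_{i,\;j\in J}\{|x^i/x^1-1|,\ |z^i_j/z^1_j-1|\}$$
*is nonincreasing there and decays exponentially, uniformly over such solutions.*

(b) *Let $\mathcal A$ be an attractor of Eq. (5). A solution starting near $\mathcal A$ remains in any prescribed neighborhood of $\mathcal A$, even when errors are added to the signals $s_j$, provided the initial distance and the errors are small enough.*

(c) *If the bounds in (a) hold on $\mathcal A$, and $x<\gamma_j$ on $\mathcal A$ for $j\notin J$, then $\mathcal A$ is an attractor of Eq. (4).*

**2.2.1. Proof of Proposition 1.** For fixed $i$, the deviations $D_0=x^i/x^1-1$ and $D_j=z_j^i/z_j^1-1$ satisfy

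$$\dot D_0=\sum_j\frac{b_js_jz_j^1}{x^1}(D_j-D_0)-\frac{D_0}{x^1},\qquad \dot D_j=\frac{r_js_jx^1}{z_j^1}(D_0-D_j).$$

Hence $D$ does not increase. The term $-D_0/x^1$ keeps $|D_0|$ below a fixed fraction of $D(t)$ from time $t+1$ on. The second equation then does the same for every $|D_j|$ from time $t+1+K_1$ on. This proves (a).

For (b), take $\epsilon_1$ so small that unperturbed solutions starting within $\epsilon_1$ of $\mathcal A$ stay well inside the prescribed neighborhood and are within $\epsilon_1/2$ of $\mathcal A$ after a fixed time. By Gronwall's inequality, small errors displace them arbitrarily little during this time. Now iterate.

For (c), note that $(x^1,z^1_j)$ solves Eq. (5) with signal errors bounded by a multiple of the recent values of $D$. By (a) and (b), a solution starting near $\mathcal A$ stays near it, and these errors decay uniformly. Uniform attraction then follows from Gronwall's inequality and (b), applied at large times. ∎

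## 3. PROOF OF THEOREM 1

We first find a pulse which regenerates itself when learning is instantaneous. We then arrange for bursts of $N$ such pulses to regenerate themselves, and compute the map from one burst to the next as $u\to\infty$. Finally we stabilize and program that map.

### 3.1. Lemma 1 (The Pulse)

*Let $\sigma=1/20$. There exist $c>0$, $W\in(\sigma,2\sigma)$, and a $C^1$ solution of*

$$\dot p=1-p+cgp,\qquad g(t)=[p(t+\sigma)-2]^+, \tag{6}$$

*such that $p=1$ for $t\le-W-\sigma$, $p=1+e^{-t}$ for $t\ge-\sigma$, and $p>2$ exactly on $(-W,0)$. For some $t_*\in(-W,-\sigma)$, $\dot p$ is positive on $(-W-\sigma,t_*)$ and negative afterwards. Also $\ddot p(t_*)<0$ and $p_*=p(t_*)<3$.*

**3.1.1. Proof.** Given $c$, put $p=1+e^{-t}$ for $t\ge-\sigma$. This determines $g=e^{-t-\sigma}-1$ on $[-2\sigma,-\sigma]$. Solve the linear equation (6) backwards on this interval. The value $p(-2\sigma)$ exceeds $2$ for $c=0$ and is less than $1$ for large $c$. Let $c_0$ be the largest $c$ for which it equals $2$, and take $c\ge c_0$.

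We have $\dot p=1$ wherever $p=0$, and

$$\ddot p=(cg-1)\dot p+cp\dot g. \tag{7}$$

So $p$ is positive on an interval ending at $-\sigma$, and all its critical points there are nondegenerate maxima. Consequently it has exactly one maximum $t_*$, and it crosses the level $2$ exactly once, transversally, at a point $-W(c)\ge-2\sigma$.

Put $g=p(t+\sigma)-2$ on $[-W-\sigma,-2\sigma]$ and continue backwards. The value $m(c)=p(-W-\sigma)$ is continuous in $c$. The inequality $p\ge1$ is preserved forward in time, so $m(c)<1$ for large $c$.

For $c=c_0$, integrate $(\log p)^{\cdot}=p^{-1}-1+cg$ over $[-2\sigma,-\sigma]$. This gives $c_0\sigma^2/2\le2\sigma$. For every $c$ we have $p\le1+e^{2\sigma}$ on $[-W,0]$, since $(p-1)e^t$ is nondecreasing there. Hence

$$c_0\int_{-3\sigma}^{-2\sigma}g\,dt\le4(e^{2\sigma}-1)<\log2.$$

Thus $p$ cannot rise from $1$ to $2$ within $[-3\sigma,-2\sigma]$, and $m(c_0)>1$.

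Choose $c>c_0$ with $m(c)=1$, and extend $p$ by $1$. On its support $g$ first increases and then decreases. By Eq. (7), so does $\dot p\exp[-\int(cg-1)]$. This function vanishes at $-W-\sigma$ and at $t_*$, and is therefore positive between them. In particular $p<2$ before $-W$, and Eq. (6) holds for all $t$. ∎

### 3.2. The Unstable Multiplier

Define

$$\psi(t)=\exp\int_{t_*}^t(cg-1),\qquad \varphi=\psi+\psi(0)\dot p.$$

The first-order response of a pulse to a change $\chi$ in the preceding pulse is

$$(A\chi)(t)=\psi(t)\int_{-W-\sigma}^{\min(t,-\sigma)}\frac{c\,p(y)\chi(y+\sigma)}{\psi(y)}\,dy.$$

By Eq. (7), $A\dot p=\dot p$. Since $\varphi=0$ for $t\ge-\sigma$, there is a number $\lambda$ such that

$$A\varphi=\lambda\psi\quad\text{for }t\ge-2\sigma. \tag{8}$$

We claim that $\lambda\ge2$. The functions $p-1$ and $A(p-1)$ solve $\dot Y=(cg-1)Y+f$ from zero initial data, with $f=cg$ and $f=cp(g+1)1_{g>0}$ respectively. Since $g<1\le p$, we get $A(p-1)\ge2(p-1)$. The operator $A$ is positive on $C[-W,0]$, and $\psi$ dominates a positive multiple of $p-1$ there. So $\lambda^k=(A^k\psi)(t_*)$ dominates a positive multiple of $2^k$, which proves the claim.

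We also fix a point $t^\circ\in(-2\sigma,-W)$ and write

$$X=p(-2\sigma)\in(1,2),\qquad q(y)=([y]^+)^{3/2},\qquad C_0=\tfrac43\,|\ddot p(t_*)/2|^{-1/2}.$$

### 3.3. The Input Pattern

Fix a large integer $N$, a number $\rho>0$, and a finite list of quadruples $(m,l,a,w)$, where $m\ne l$ belong to $\{1,\dots,N\}$, $a$ is real, and $w>0$. These will be chosen in Lemma 4. Define $\delta$, $t_m$ and $L$ by

$$\rho=C_0\delta^{3/2}\frac{u\Gamma}{\alpha p_*},\qquad t_m=\frac{4^m}{\delta},\qquad L=\frac{4^{N+2}}{\delta}.$$

Thus $u\to\infty$ means $\delta\to0$. Select disjoint groups of cells of two kinds.

* For each distinct value $\Delta$ of $t_l-t_m$, including $0$, take a *carrier group* with $\gamma_j=2$, lag $L+\Delta-\sigma$, and $\sum b_j=c/N$.
* For each quadruple take a *control group*, with *source* $m$ and *target* $l$. It has $\gamma_j=p_*+\delta a$, lag $L+t_l-t_m-2\sigma-t_*$, and $\sum b_j=w\psi(-2\sigma)/(C_0\delta^{1/2})$.

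Each lag need only be correct to within $\delta^2$. Each sum need only be correct to within one term $b_j=O(\delta^{3/2})$. The density of the lags makes this possible for small $\delta$ and large $n$. Give every other cell a threshold $\gamma_j\ge4$. Those cells will never fire.

Suppose that $x$ consists of the pulses $p(t+L-t_k)$, $k=1,\dots,N$, and is below $2$ elsewhere. Their signals arrive near the times $t_k+t_l-t_m$, which we call *sites*. Time measured from a site is called *phase*. Carrier signals have the shape $g$ as functions of phase, and control signals arrive near phase $-2\sigma$. Distinct sites are at least $1/\delta$ apart.

The sites $t_1,\dots,t_N$ are *principal*, and the rest are *secondary*. A sum of at most three powers of $4$ determines its terms. This has three consequences.

1. Each principal site receives $N$ carrier group signals, one from each pulse.
2. A secondary site $t_k+t_l-t_m$ receives carrier signals only from pulses $k$ and $l$, and so from one or two groups.
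3. A control group carries its source pulse to the principal site of its target, and all other pulses to secondary sites.

Let $p_\nu$ solve $\dot p_\nu=1-p_\nu+(\nu c/N)gp_\nu$ with $p_\nu(-1)=1$. Then $p_N=p$, whereas $p_1$ and $p_2$ are $1+O(1/N)$. We take $N$ so large that $p_1,p_2<2$.

In what follows the data depend on a parameter $S$ ranging over a box. We write $f=O_1(\delta^k)$ if both $f$ and its derivative $\partial f$, in every direction of norm one, are $O(\delta^k)$. The symbol $o_1$ is defined likewise. These estimates are uniform in $S$, in the cell index, and in the number of cells.

### 3.4. Lemma 2 (One Site)

*Consider the differential equations in (5) on the phases $[t_0,1]$, where $t_0=-1$ or $t^\circ$, with prescribed signals. Let $\nu$ carrier groups be active, with*

$$s_j=[p(t+\sigma)-2+\delta\chi_j(t+\sigma)+o_1(\delta)]^+.$$

*Here $\chi_j$ is continuous in $t$, linear in $S$, independent of $\delta$, and common to the group. Let $\bar\chi$ be its mean over these groups. In each active control group let $s_j$ be supported within $O(\delta^{1/2})$ of $-2\sigma$, with $r_js_j=O_1(1)$ in $L^1$ and $r_j\int s_j=\rho q_j+o_1(1)$. If $t_0=t^\circ$, suppose that $\bar\chi=0$ and that no control group is active. Finally let*
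$$x(t_0)=p_\nu(t_0)+\delta\mu\psi(t_0)+o_1(\delta),$$
*where $\mu$ and the nonnegative values $z_j(t_0)$ are $O_1(1)$. Then:*

(a) *$x=p_\nu+O_1(\delta)$.*

(b) *For active carrier cells, $z_j(t)=p_\nu(\min(t,-\sigma))+o_1(1)$, locally uniformly for $t>\max(t_0,-W-\sigma)$.*

(c) *For active control cells, $z_j(1)=X_\nu+(z_j(t_0)-X_\nu)e^{-\rho q_j}+o_1(1)$, where $X_\nu=p_\nu(-2\sigma)$.*

(d) *If $\nu=N$, then on $[t^\circ,1]$*

$$\frac{x-p}{\delta}=A\bar\chi+\Big\{\mu+\sum w\Big\langle Xq_j-\frac{z_j(1)-z_j(t_0)}{\rho}\Big\rangle\Big\}\psi+o_1(1). \tag{9}$$

*The sum is over the active control groups, and $\langle\cdot\rangle$ denotes the average within a group.*

**3.4.1. Proof.** Put $K=\sum b_js_j$ and $E=\sum(b_j/r_j)(z_j(t)-z_j(t_0))$. Equation (5) gives the balance law

$$(x+E)^{\cdot}=1-x+Kx. \tag{10}$$

We have $K=(\nu c/N)g+O_1(\delta)$ in $L^1$. The sum of $b_j/r_j$ is $O(\delta^{3/2})$ over a carrier group. It is $\delta w\psi(-2\sigma)/\rho+o(\delta)$ over a control group.

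The maximum of $x$ and the $z_j$ grows at a rate at most $1$ plus $K$ times itself. Hence it is bounded, and $x$ has uniformly bounded variation. Therefore $E=O(\delta)$, and Gronwall's inequality in Eq. (10) gives $x=p_\nu+O(\delta)$.

Differentiating the equation for $z_j$ with respect to $S$ gives

$$|\partial z_j(t)|\le|\partial z_j(t_0)|\,e^{-r_j\int_{t_0}^ts_j}+\sup_{[t_0,t]}|\partial x|+r_j\int|\partial s_j|\,|x-z_j|. \tag{11}$$

For control cells the last term is $O(1)$. For carrier cells, integrate the inequality $|x-z_j|^{\cdot}\le|\dot x|-r_js_j|x-z_j|$ to obtain $\int s_j|x-z_j|=O(\delta^{3/2})$. Since $p$ crosses $2$ transversally, the set where $0<s_j<\delta^{3/4}$ has measure $O(\delta^{3/4})$. Consequently

$$\int_{s_j>0}|x-z_j|=O(\delta^{3/4}).$$

Also $\partial s_j=O(\delta)1_{s_j>0}$, so the last term of Eq. (11) is $O(\delta^{1/4})$ for these cells.

It follows that $|\partial E(t)|\le O(\delta)(1+\sup_{[t_0,t]}|\partial x|)$. Differentiating the integrated form of Eq. (10) and applying Gronwall's inequality now gives $\partial x=O(\delta)$. This proves (a).

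In the range of (b), $r_j\int_{t_0}^ts_j\to\infty$, so $\partial z_j\to0$ by Eq. (11). Moreover $z_j(t)$ is a weighted average of $z_j(t_0)$ and earlier values of $x$, and the weight concentrates at $\min(t,-\sigma)$. This proves (b). Part (c) follows by variation of constants, because $x=X_\nu+o_1(1)$ on the support of a control signal.

For (d), put $Y=(x+E-p)/\delta$. By Eqs. (6) and (10),

$$\dot Y=(cg-1)(Y-E/\delta)+x(K-cg)/\delta.$$

The carrier part of the last term is $cp\,\bar\chi(t+\sigma)1_{g>0}+o_1(1)$ in $L^1$. The control part is $O_1(1)$ in $L^1$, is supported in a window shrinking to $-2\sigma$, and has integral $\psi(-2\sigma)\sum w\langle Xq_j\rangle+o_1(1)$. The function $E/\delta$ is $O_1(1)$ throughout. Up to $o_1(1)$, it vanishes before the window and equals $\psi(-2\sigma)\sum w\langle z_j(1)-z_j(t_0)\rangle/\rho$ after it. Variation of constants gives Eq. (9) for $Y-E/\delta$. ∎

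### 3.5. The Return Map

A *cycle* with origin $T$ is the interval $[T-L/2,T+L/2]$, and it contains one burst. Its *state* $S$ is the following finite list.

* The *timings* $\omega_m$, with $\sum\omega_m=0$. Pulse $m$ of the preceding burst fell through the level $2$ at time $T-L+t_m+\delta\omega_m$. The constraint defines $T$, and we use $\omega_1,\dots,\omega_{N-1}$ as coordinates.
* The *heights* $h_m$, defined by $x(T+t_m+t^\circ)=p(t^\circ)+\delta h_m\psi(t^\circ)$.
* The strengths $z_j$ of the control cells at the end of the cycle.
* The *auxiliary coordinates*. These are the values of $x$ and of the carrier strengths at the end of the cycle, and the strengths of the active carrier cells at phase $t^\circ$ of each principal site.

Let these coordinates range independently over fixed bounded intervals, with $z_j\ge0$ and the final value of $x$ in $[0,3/2]$. For small $\delta$ we define the next state $\Phi_\delta(S)$ in two steps.

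*Step 1.* At each principal site, solve Eq. (5) on the phases $[t^\circ,1]$ from the initial values in $S$. Since $t^\circ>-2\sigma$, the only signals arriving there come from the tails of the preceding pulses. We take these tails to be $1+e^{\delta\omega_m-t}$, so that $S$ determines the signals. Call the resulting pulse $x_{(l)}$.

No signal arrives after phase $-\sigma+O(\delta)$. From then on $x_{(l)}(t)=1+e^{\delta\omega_l'-t}$ exactly, for some number $\omega_l'$. The next origin is $T^+=T+L+\delta\bar\omega'$, where a bar denotes the mean over the $N$ pulses.

*Step 2.* Solve Eq. (5) from $T+L/2$ to $T^++L/2$, with the signals generated by these $N$ pulses, and read off the new state.

### 3.6. Lemma 3 (The Limiting Map)

*The map $\Phi_\delta$ is $C^1$, and its orbits define solutions of Eq. (5). Moreover $\Phi_\delta=\Phi_0+o_1(1)$, where $\Phi_0$ is as follows.*

*For a cell $j$ in the control group $(m,l,a,w)$, put $q_k=q(h_k-a)$ and*

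$$z_j^{(0)}=z_j,\qquad z_j^{(k)}=X_{jk}+(z_j^{(k-1)}-X_{jk})e^{-\rho q_k},\qquad k=1,\dots,N. \tag{12}$$

*The constants $X_{jk}$ are common to the group, with $X_{jm}=X$ and $X_{jk}=1+O(1/N)$ for $k\ne m$. Then $z_j^+=z_j^{(N)}$, $\omega_l^+=\psi(0)(h_l-\bar h)$, and*

$$h_l^+=\lambda\bar h+\sum w\Big\{Xq_m-\big(X-\langle z_j^{(m-1)}\rangle\big)\frac{1-e^{-\rho q_m}}{\rho}\Big\}, \tag{13}$$

*summed over the control groups with target $l$. The new auxiliary coordinates are constants.*

**3.6.1. Proof.** Once the signals are prescribed, Eq. (5) is linear, so its solution depends smoothly on the signals in $L^1$. Taking the positive part of a $C^1$ family of continuous functions gives a $C^1$ family in $L^1$ if the zero sets have measure zero. This condition holds because the pulses are analytic and nonconstant near the levels $2$ and $p_*$. The pulses are also $C^1$ in time, so the change of origin preserves differentiability. Thus $\Phi_\delta$ is $C^1$.

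In Step 1, Lemma 2 applies with $\chi_j(t)=\omega_me^{-t}$, whose mean is zero. It gives

$$x_{(l)}=p+\delta h_l\psi+o_1(\delta),\qquad \omega_l'=\delta^{-1}\log(x_{(l)}(0)-1)=\psi(0)h_l+o_1(1). \tag{14}$$

By Lemma 2(b), $\dot x_{(l)}\to\dot p$ locally uniformly on $(t^\circ,1]$. Referred to the new origin, pulse $k$ is therefore

$$x_{(k)}(t+\delta\bar\omega')=p+\delta\chi_k+o_1(\delta),\qquad \chi_k=h_k\psi+\psi(0)\bar h\,\dot p.$$

The lag errors of size $\delta^2$ are absorbed in the remainder. Note that $\bar\chi=\bar h\varphi$ and $\chi_k(t_*)=h_k$.

Consider the control signal produced by pulse $k$, and substitute $t=t_*+\delta^{1/2}y$. The signal is supported on a bounded range of $y$, where it equals

$$\delta\,[h_k-a+\tfrac12\ddot p(t_*)y^2+o_1(1)]^+.$$

The set where it is positive lies between two intervals whose lengths differ by $o(1)$. Its integral over time is therefore $C_0\delta^{3/2}\{q(h_k-a)+o_1(1)\}$, and it meets the hypotheses of Lemma 2.

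Now apply Lemma 2 to the sites of Step 2 in succession. Their number does not depend on $\delta$. Between sites the strengths are constant, and $x-1$ is multiplied by at most $e^{2-1/\delta}$. Hence $\mu=0$ at every site. Part (c) gives Eq. (12). Part (d), with Eq. (8), gives Eq. (13). Part (b) handles the carrier strengths among the auxiliary coordinates, and the final value of $x$ tends to $1$.

By part (a), the solution in Step 2 exceeds $2$ only at principal sites, at phases in $(t^\circ,1)$. There it solves exactly the problem of Step 1 for the new state. Successive cycles thus join to form a solution of Eq. (5). ∎

### 3.7. Lemma 4 (Programming)

*The numbers $N,\rho$ and the list of control groups can be chosen so that, after translating and rescaling the coordinates, $\Phi_0^2$ maps a box $Q\times Q'$ into its interior and is within $\epsilon$ of $(\xi,\eta)\mapsto(F(\xi),0)$ in $C^1$. The margins do not depend on the number of cells, and $\xi$ is a translate of $(h_1,\dots,h_d)$.*

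**3.7.1. Proof.** We first factor an approximation to $F$. Polynomials are dense in $C^1(Q)$. Every polynomial is a sum of polynomials in single linear forms $\pi_m\cdot\xi$, where the $\pi_m$ may be taken to be probability vectors.$^{(15)}$

The functions $q(y-a)$ with $-\frac12<a<0$ span a dense subspace of $C^1[0,1]$. Indeed, differentiation in $a$ shows that their closed span contains $(y+\frac14)^{3/2}$ times every polynomial in $(y+\frac14)^{-1}$. Put $\xi^0=(-1,\dots,-1)$. There is therefore a finite sum

$$G(y)=\xi^0+\sum_{m=1}^M\sum_aG_{m,a}\,q(y_m-a),\qquad G_{m,a}\in\mathbb R^d,$$

such that $G(\pi_1\cdot\xi,\dots,\pi_M\cdot\xi)$ is as close as we please to $F$ in $C^1(Q)$. Also $G=\xi^0$ when all $y_m\le-\frac12$.

As $R\to\infty$, the functions

$$U_m(\xi)=\tfrac23R^{-1/2}\sum_i\pi_{mi}\{q(\xi_i+R)-q(R)\}$$

tend to $\pi_m\cdot\xi$ in $C^1$ on bounded sets. Fix $G$ and $R$ so that $G\circ U$ maps $Q$ into its interior and is within $\epsilon/2$ of $F$ in $C^1$. Require also that each $U_m$ be within $\frac14$ of $\pi_m\cdot\xi$ on $[-1,1]^d$.

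Now take $\rho=N^{-5/4}$ and introduce coordinates $\xi,y,f,\zeta$ by

$$h_i=\xi_i\ \ (i\le d),\qquad h_{d+m}=4+y_m\ \ (m\le M),\qquad h_k=\frac{f_k}N\ \ (d+M<k<N),$$

$$h_N=N+\frac{f_N}{N},\qquad z_j=X_{jN}+\frac{\zeta_j}{N^2}.$$

Let $|\xi|,|y|\le2$, and let $f,\zeta$ be bounded independently of $N$. In the rest of this proof $o_1(1)$ refers to $N\to\infty$, and "const" denotes a number which may depend on $N$ but not on the state. With $H=\sum_{k\le d+M}h_k$ and $\bar f=N^{-1}\sum_{k>d+M}f_k$, we have

$$\lambda\bar h=\lambda+\lambda(H+\bar f)/N. \tag{15}$$

For any fixed $a$, $\rho q_N\sim N^{1/4}$. Thus $e^{-\rho q_N}$ and its derivative decay faster than every power of $N$, and $\zeta_j^+=o_1(1)$. In other words, the last pulse resets every control synapse. We evaluate the terms of Eq. (13) in two cases, with $a$ fixed.

*Case 1. The source is $m\le d+M$.* Equation (12) gives $z_j^{(m-1)}=1+o_1(1)$. Since $\rho\to0$, the group contributes

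$$w\{q(h_m-a)+o_1(1)\}. \tag{16}$$

*Case 2. The source is $N$.* Here $X_{jN}=X$, and $q_N=q(N-a)+O_1(N^{-1/2})$. Iteration of Eq. (12) gives

$$\frac{X-z_j^{(N-1)}}{\rho}=\sum_{k<N}(X-X_{jk})\frac{1-e^{-\rho q_k}}{\rho}\exp\Big(-\rho\sum_{k<k'<N}q_{k'}\Big)+O_1(N^{-3/4}).$$

Each partial derivative of this sum with respect to a $q_k$ equals $X-1+O(\rho N)$, and $\rho N\to0$. Among $q_1,\dots,q_{N-1}$, a fixed number vary by $O_1(1)$ and the rest by $O_1(1/N)$. The group therefore contributes

$$w\Big\{\text{const}-(X-1)\sum_{k<N}q(h_k-a)+o_1(1)\Big\}. \tag{17}$$

This is the negative influence described in Section 1.

We use these two cases in three ways.

* Groups of Case 1 from the $\xi$-pulses to the $y$-pulses produce $U$.
* If $a\in(3.5,4)$, only the $y$-pulses contribute to the sum in Eq. (17). Together with groups of Case 1 having the same $a$, this produces any real linear combination of the functions $q(4+y_m-a)$. Aiming such groups at the $\xi$-pulses, we obtain $G$.
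* At each target $l$ with $d+M<l<N$, aim one group of Case 2 with $a=-1$ and $w=2\lambda/[3N(X-1)]$. For these groups,
$$\sum_{k<N}q(h_k+1)=\text{const}+\sum_{k\le d+M}q(h_k+1)+\tfrac32\bar f+o_1(1).$$
They therefore cancel the unstable term $\lambda\bar f/N$ in Eq. (15).

In every group the source differs from the target. Up to additive constants in the heights and errors $o_1(1)$, the map $\Phi_0$ is now

$$\begin{gathered}\xi^+=G(y),\qquad y^+=U(\xi),\qquad \zeta^+=0,\qquad f_N^+=\lambda(H+\bar f),\\ f_l^+=\lambda H-\tfrac23\lambda\sum_{k\le d+M}q(h_k+1)\qquad(d+M<l<N).\end{gathered} \tag{18}$$

We next remove the additive constants, keeping $N$ fixed. Lower all the heights and all the numbers $a$ by the same amount $h_0$. In the translated coordinates this adds $-(\lambda-1)h_0$ to every $h_l^+$ and changes nothing else. Since $\lambda\ge2$, a large $h_0$ makes every unwanted constant negative.

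An unwanted constant $-C_l$ is then cancelled by one more group with target $l$, any other source, $a=-R'$, and $w=C_l/(XR'^{3/2})$. By Eqs. (12) and (13), as $R'\to\infty$ its contribution tends to $C_l$ and its $\zeta^+$ tends to $0$, both in $C^1$. We may therefore assume that Eq. (18) holds with errors $o_1(1)$ alone.

Let $y$ range over a box of radius less than $\min(\epsilon,\frac14)$ about $U(\xi^0)$. On this box $G=\xi^0$. Up to $o_1(1)$, the second iterate sends $\xi$ to $G(U(\xi))$ and $y$ to the constant $U(\xi^0)$. It sends every other coordinate, including $f_N$ and the timings, to a function of $(\xi,y)$ whose $C^1$ norm is bounded independently of $N$.

Let $f,\zeta,\omega$ range over a box containing these values well inside it. Let the auxiliary coordinates range over a small box about their limits. Measure $y$ and the auxiliary coordinates from the centers of their boxes. Finally, multiply all coordinates except $\xi$ and $y$ by a small constant independent of $N$. For large $N$ the assertion follows. ∎

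### 3.8. Completion of the Proof

Put $P=\Phi_\delta^2$ in the coordinates of Lemma 4. By Lemma 3, for all small $\delta$ it maps $Q\times Q'$ into its interior and has property 1.

Let $\Omega\subset Q\times Q'$ be any nonempty compact set which $P$ maps into the interior of $\Omega$. For the theorem we take $\Omega=Q\times Q'$. Each two-sided orbit in $\Omega$ defines a solution of Eq. (5) for all time, and the orbit can be read back from the solution. The histories of these solutions form a compact invariant set $\mathcal A$ without equilibria.

A solution starting sufficiently near $\mathcal A$ stays near one of these solutions for any prescribed number of cycles. Its signals therefore arrive only in the same windows, enlarged arbitrarily little. After the first few cycles, its pulses have exact exponential tails and solve the problem of Step 1. It then has a state in $\Omega$, and it follows $P$ from that time on.

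The sets $P^k(\Omega)$ decrease to the set of points lying on two-sided orbits. The history of a solution depends continuously on its state a few cycles earlier. Hence $\mathcal A$ is an attractor of Eq. (5).

On $\mathcal A$ all variables are positive and $x<3$. Every selected cell fires in every cycle, because the last pulse exceeds all the control thresholds. By Proposition 1, $\mathcal A$ is an attractor of Eqs. (1)–(2). This proves properties 2 and 4. By Eq. (14), the height of pulse $i\le d$ is $p_*+\delta(\xi_i-h_0+o(1))$, which proves property 3.

It remains to prove property 5. With zero initial data and inputs $C(t)I_i$, the network obeys Eq. (5) with $1$ replaced by $C(t)$. Let $(x^*,z^*)$ be a solution in $\mathcal A$, with a cycle ending at time $1$. A brief increase of $C$ brings $x(1)$ to $x^*(1)$ while keeping $x<2$.

From then on, prescribe $x=x^*$. The signals $s_j$ vanish during the next cycle and equal $s_j^*$ afterwards. Hence $z_j^*-z_j$ is nonnegative and tends to zero. The intensity which produces $x=x^*$ is

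$$C=1+\sum_jb_j(s_j^*z_j^*-s_jz_j)\ge1.$$

It equals $1$ at the end of each cycle. At the end of a sufficiently late cycle the solution lies in the basin of $\mathcal A$, and we keep $C=1$ thereafter. ∎

## 4. STABLE OSCILLATIONS AND STRANGE ATTRACTORS

Closeness in $C^1$ gives conclusions which are exact for all time.

### 4.1. Corollary 1

*In Theorem 1, let $F$ be a diffeomorphism near a locally maximal hyperbolic set $\Lambda$, and let $\epsilon$ be sufficiently small. Then the shift on the two-sided orbits of $P$ which stay near $\Lambda\times Q'$ is topologically conjugate to $F|_\Lambda$. If $\Lambda$ is an attractor of $F$, the corresponding solutions form an attractor of Eqs. (1)–(2).*

Thus, under constant subthreshold input, such networks can have any finite number of coexisting stable periodic orbits. They can also have strange attractors such as a suspended Smale–Williams solenoid.

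**4.1.1. Proof.** The map $P$ contracts $\eta$. So each two-sided sequence $(\xi_k)$ determines a unique sequence $(\eta_k)$ satisfying the $\eta$-equation, with Lipschitz constant $O(\epsilon)$. The remaining equation is $\xi_{k+1}=F(\xi_k)$, perturbed by a term whose size and Lipschitz constant in $\ell^\infty$ are $O(\epsilon)$.

By hyperbolicity, the linearization of the unperturbed equation along any orbit in $\Lambda$ has a uniformly bounded inverse. The contraction principle then gives exactly one solution near each such orbit. Conversely, each solution near $\Lambda$ is a pseudo-orbit, and so is shadowed by exactly one orbit in $\Lambda$.$^{(16)}$ Uniqueness and compactness make this correspondence a homeomorphism commuting with the shift.

If $\Lambda$ is an attractor, take a small compact neighborhood $V$ with $F(V)\subset\operatorname{int}V$, and apply Section 3.8 to $\Omega=V\times Q'$. ∎

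## 5. COMPATIBILITY OF FEEDBACK CONTROL AND PERFECT MEMORY

Suppose that the environment replies to the network by changing only the intensity $C(t)$. The ratios in property 4 are then untouched, whatever the replies may be. The performance can nevertheless depend on the replies in any finite-state manner.

### 5.1. Corollary 2

*In Theorem 1, let $u$ be sufficiently large, and start from the solution defined by any state in $Q\times Q'$. Let $\iota_k\in[0,1]^d$ be any sequence, possibly depending on earlier bursts. Small increments of $C(t)$, proportional to the components of $\iota_k$ and delivered at fixed delays after burst $2k+1$, produce*

$$|\xi_{k+1}-F(\xi_k)-\iota_k|<\epsilon$$

*for as long as $F(\xi_k)+\iota_k$ lies at least $\epsilon$ inside $Q$. In particular, for a suitable $F$, any given finite automaton is simulated without error for all time.*

**5.1.1. Proof.** Burst $2k+1$ determines the origin of the next cycle. Deliver the $i$th increment at phases $[-2,-1]$ of the site $t_i$ in that cycle, scaled so that $\mu$ in Lemma 2 equals the $i$th component of $\iota_k$. By Eq. (9), this adds $\iota_k$ to $\xi$ and changes nothing else in the limit $\delta\to0$.

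For an automaton take $d=2$. Represent its states by disjoint closed intervals in $(\frac14,1)$, and do the same for its letters. On the product of a state interval and a letter interval, let $F$ be constant. Its first coordinate is the midpoint of the successor state's interval, and its second coordinate is $\frac14$. Extend $F$ smoothly to a map of $Q$ into its interior.

Let $\iota_k$ raise the second coordinate from $\frac14$ to the midpoint of the next letter's interval. If $\epsilon$ is less than half the length of each interval, every $\xi_k$ lies in the correct rectangle. ∎

## 6. EXCITATORY NETWORKS WITHOUT TIME LAGS

In the completely recurrent anatomy the lags are indispensable.

### 6.1. Proposition 2

*Let all $\tau_j=0$ in Eqs. (1)–(2), and let the inputs be positive constants. Then every nonempty compact invariant set contains an equilibrium. In particular there is no nonconstant periodic solution.*

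**6.1.1. Proof.** Take a solution in a minimal subset. Each cell which fires at all does so with bounded gaps, and $x^i,z_j^i\ge1$ for these cells $j$. Proposition 1(a) applies on the whole time axis and gives $D=0$. The solution therefore obeys Eq. (5).

Put $B_j(y)=\frac12b_j([y-\gamma_j]^+)^2$ and

$$V=\tfrac12x^2-x+\sum_j\Big\{\int_0^{z_j}B_j(y)\,dy-z_jB_j(x)\Big\}.$$

Then

$$\dot V=-\dot x^2-\sum_jr_js_j(x-z_j)\{B_j(x)-B_j(z_j)\}\le0.$$

By recurrence $V$ is constant. Hence $\dot x=0$, and $z_j=x$ whenever $s_j>0$. ∎

If the anatomy need not be full, lags can be replaced by cells, at the cost of a weaker conclusion. As in the general equations of Ref. 1, we now let $\alpha$ depend on the cell, let $\beta,\Gamma,u,v$ depend on the connection, and allow connections to be absent.

### 6.2. Theorem 2

*For every $F$ and $\epsilon$ as in Theorem 1, there is such an excitatory network, with the gated law at every synapse, constant inputs and no lags, having the following property. For a nonempty open set of initial data the solution is bounded, and one cell emits an infinite sequence of bursts. The rescaled pulse heights $\xi_k$ in alternate bursts satisfy $|\xi_{k+1}-F(\xi_k)|<\epsilon$ for all $k$.*

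**6.2.1. Proof.** Apply Theorem 1 with a smaller $\epsilon$, and regard Eq. (5) as describing a single cell. Following the linear chain method,$^{(17)}$ replace its $j$th lag by a chain of $\ell$ cells with gated synapses:

$$\dot y_{jk}=\frac{\ell}{\tau_j}(1-y_{jk}+S_{jk}\zeta_{jk}),\qquad \dot\zeta_{jk}=S_{jk}(y_{jk}-\zeta_{jk}).$$

Here $S_{j1}=\kappa[x-\gamma_j]^+$, and $S_{jk}=[y_{j,k-1}-1]^+$ for $k>1$. In Eq. (5) replace $s_j$ by $\hat s_j=\kappa^{-1}[y_{j\ell}-1]^+$. The result is a network of the stated kind.

Start $(x,z)$ near a solution in $\mathcal A$. Extend $x$ to negative times by that solution, plus the constant needed for continuity. Let $\mathcal E_{jk}$ be the gamma density with shape $k$ and rate $\ell/\tau_j$. Start both $y_{jk}$ and $\zeta_{jk}$ near the value of $1+\kappa\,\mathcal E_{jk}*[x-\gamma_j]^+$ at time zero.

Suppose $2^\ell\kappa\le1$. As long as $x<3$, induction on $k$ shows that $y_{jk}$ and $\zeta_{jk}$ lie in $[1,1+2^k\kappa]$. The functions $(y_{jk}-1)/\kappa$ thus obey a stable linear chain, up to errors which are $O(\kappa)$ for fixed $\ell$. So $\hat s_j$ differs from $\mathcal E_{j\ell}*[x-\gamma_j]^+$ by $O(\kappa)$ plus an arbitrarily small initial error.

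As long as $(x,z)$ is near $\mathcal A$ and $|\hat s_j-s_j|\le1$, the function $x$ has a Lipschitz constant independent of $\ell$ and $\kappa$. The density $\mathcal E_{j\ell}$ has mean $\tau_j$ and variance $\tau_j^2/\ell$. The convolution therefore differs from $s_j$ by $O(\ell^{-1/2})$.

Choose $\ell$ large, then $\kappa$ small, and then the set of initial data small. By Proposition 1(b) and continuity, none of these conditions can fail at a first time. The solution stays as near $\mathcal A$ as we please. Over any four consecutive cycles it is close to a solution in $\mathcal A$, and the claim follows from properties 1 and 3. ∎

## 7. ENERGY–ENTROPY DEPENDENCE

The energy comparisons of Ref. 1 concern the passive law with a common lag, and they rest on preservation of order. The same property rules out Theorem 1 for the passive law, whatever the lags.

### 7.1. Proposition 3 (Hirsch)

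*With constant inputs, every attractor of Eqs. (1) and (3) contains an equilibrium.*

**7.1.1. Proof.** The semiflow preserves the pointwise order of nonnegative data.$^{(3)}$ We recall Hirsch's argument.$^{(2)}$ Take a maximal element $Z$ of the compact set of nonwandering points in the attractor. Take $Z'$ in the basin, strictly above $Z$ in every coordinate.

Points near $Z$ lie below $Z'$, and some of them return near $Z$ at arbitrarily large times. So some limit point of the orbit of $Z'$ lies above or at $Z$, and it equals $Z$ by maximality. The solution from $Z'$ is therefore below $Z'$ at all times $T$ in an open interval. For each such $T$, its values at the times $kT$ decrease to a point of period $T$. Its limit set is thus a periodic orbit with an interval of periods, which is an equilibrium. ∎

For the gated law with varied lags, the entropy $-\sum\theta_i\log\theta_i$ of the input does not determine even the qualitative behavior of the energy.

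### 7.2. Corollary 3

*Let finitely many maps be given as in Theorem 1. For sufficiently large $u$ there is a number $\mathcal H_0$ with the following property. For all sufficiently large $n$ and every $\mathcal H\in(\mathcal H_0,\log n-\epsilon)$, one and the same network realizes each of the maps, in the sense of Theorem 1, under an input pattern of entropy $\mathcal H$.*

**7.2.1. Proof.** For each map, the cells not selected in Section 3.3 may receive any common input in $(0,\alpha\Gamma/4]$ without affecting Eq. (5). As this input tends to zero, the entropy tends to a number independent of $n$. When it equals $\alpha\Gamma/4$, the entropy is $\log n-o(1)$. By continuity every intermediate value is attained. ∎

We do not know whether Theorem 1 remains true for every value of $u$, or when all cells share one positive lag.
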